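# Node Starvation in IRS Assisted Federated Learning: When Over-the-Air Weight Selection Discards Edge Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight selection was proposed for broadband over-the-air federated learning (FL) so that no edge node has to be discarded. In each round, the server distributes a total weight $Q$ over $K$ nodes and configures an intelligent reflecting surface (IRS) to minimize the aggregation error. We ask whether all nodes remain in training when this rule is iterated. They need not, even if all channels have the same statistics and are redrawn in every round. A model that fits only $Q$ nodes can trap the iterates, and the other nodes then receive a finite total weight over infinitely many rounds. We give a condition for this in terms of one channel constant $\kappa$, and prove it sharp for nodes with equal Hessians and for locally whitened Gaussian data. With $N$ Rayleigh sub-channels and $P\ge Q$ IRS elements, we show that $\kappa^2$ is of order $\log(1+QN/P)/\log(1+N)$. Consequently, for generic least-squares problems with more parameters than $Q$ nodes have samples, a sufficiently large IRS and a small learning rate make weight selection converge almost surely to a fixed selection of $Q$ nodes.

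## I. Introduction

Sensors and cameras in industrial networks produce more data than can be sent to a central server, and much of it is confidential. Federated learning (FL) keeps the data on the edge nodes and uploads only gradients. Over-the-air computation (AirComp) lets all nodes upload at once by adding their signals in the channel [2]. Its error is governed by the weakest channel, and two standard countermeasures are to drop weak nodes and to deploy an intelligent reflecting surface (IRS) [3].

Dropping a node loses its data. Zhang, Xiao, Pang, Wang and Poor [1] therefore replaced node selection by *weight selection*. The nodes receive weights in $[0,1]$ with a prescribed sum, optimized jointly with the IRS to minimize the mean-squared error (MSE). Optimized weights are also studied in [4], and the bias caused by unequal path losses in [5].

The convergence bounds in [1] do not use how the weights are distributed. However, the optimal weights depend on the model. A well-fitted node has a small gradient, is cheap to transmit and receives a large weight, so it becomes better fitted still. We ask whether this feedback can remove the other nodes from training altogether.

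Related effects are known for gradient clipping without a wireless channel. Gupta and Vaidya [6] gave sufficient conditions under which norm-based filters converge to the common minimizer of a majority. Shulgin and Richtárik [7] showed that quantile clipping is biased. Zhao *et al.* [8] observed that an adaptive clipping level can collapse and suppress a minority. These works give no exact threshold for multidimensional data. In our setting, moreover, a deep fade can restore the influence of a suppressed node, while the IRS reshapes the fading in response to the gradients. Table I gives a comparison.

**Table I. Relation to earlier work.**

| | [6] | [7], [8] | [1] | This paper |
|---|---|---|---|---|
| Aggregation rule | Norm filters | Quantile clipping | Weight selection | Weight selection |
| Fading and IRS | No | No | Yes | Yes |
| Suppression of nodes | Sufficient conditions | Examples, experiments | Not analyzed | Threshold, almost-sure limit |

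Our contributions are the following.

1) For smooth, possibly non-convex losses, we give a condition under which a model fitting only $Q$ nodes traps the iterates, together with a converse. The two match for equal Hessians and, asymptotically, for locally whitened Gaussian data.

2) For least squares, we give a condition under which training almost surely ends by fitting exactly $Q$ nodes.

3) We determine the optimal broadband aggregation error up to absolute constants, for all $N$ and all $P\ge Q$. The closest analysis we know, [9], concerns large surfaces on a narrowband channel. Our law implies that a large IRS creates traps.

Section II gives the system model, and Section III analyzes convergence. Section IV evaluates the effect of the IRS, Section V gives examples, and Section VI concludes. We write $A^+$ for the pseudoinverse and $c,C$ for positive constants that may change from line to line. The relation $x\asymp y$ means that $x/y$ lies between two positive absolute constants.

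## II. System Model

### A. Preliminaries of FL

Node $k\in\{1,\dots,K\}$ has a local loss $F_k:\mathbb R^d\to\mathbb R$. At the current model $w$, it computes $g_k=\nabla F_k(w)$, whose norm is $r_k=\|g_k\|$. The total weight is an integer $Q$ with $1\le Q<K$.

### B. IRS-Assisted Broadband Channel

The effective channel of node $k$ on sub-channel $j\in\{1,\dots,N\}$ is

$$h_{k,j}(\theta)=\frac1{\sqrt{P+1}}\sum_{i=0}^P\xi_{k,j,i}\,\theta_i,\qquad \theta_0=1,\quad|\theta_i|=1.$$

The $\xi_{k,j,i}$ are independent $\mathcal{CN}(0,1)$ variables, redrawn in every round. This is the model of [1] with equal path losses, a line-of-sight link from the IRS to the server, and a direct link as strong as one reflected path. The normalization only rescales the noise. The case $P=0$ has no IRS. Define

$$a_k(\theta)=\Big(\frac1N\sum_{j=1}^N|h_{k,j}(\theta)|^{-2}\Big)^{-1/2},\qquad \hat a_k=\max_\theta a_k(\theta).$$

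Since $\hat a_k^2\le N^{-1}\sum_{j,i}|\xi_{k,j,i}|^2$, all moments of $\hat a_k$ are finite. The mean $\bar a=\mathbb E\,a_k(\theta)$ is the same for every fixed $\theta$.

### C. Weight-Selection Based Model Aggregation

The power constraint in [1] is $N^{-1}\sum_j\beta_{k,j}q_k^2/|m_jh_{k,j}|^2\le1$. Here $q_k$ is the weight, $m_j$ is the receive factor, and $\beta_{k,j}$ is the mean square of the centered gradient entries on sub-channel $j$.

We make two simplifications. We omit the centering, and we impose the constraint on average over a common random cyclic shift of the sub-channels. Then $\beta_{k,j}=r_k^2/d$. The optimal $|m_j|$ are all equal [1, Prop. 2], so with $\tau=\sqrt d\,|m_j|$ the MSE minimization becomes

$$\mathsf P_1:\quad\min_{\tau\ge0,\,q,\,\theta}\ \tau\quad\text{s.t.}\quad q_kr_k\le\tau a_k(\theta),\quad 0\le q_k\le1,\quad\sum_kq_k=Q.$$

Node selection additionally requires $q_k\in\{0,1\}$. In round $l$, the server solves $\mathsf P_1$ exactly and uses the real part of its received signal to update

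$$w^{[l+1]}=w^{[l]}-\alpha\Big(\sum_kq_k^{[l]}g_k^{[l]}+\tau^{[l]}n^{[l]}\Big).\tag{1}$$

Here $\alpha$ is the learning rate divided by $Q$, and the $n^{[l]}\sim\mathcal N(0,\sigma^2I)$ are independent.

For a set $S$ of $Q$ nodes and $r\in[0,\infty)^S$, let

$$\tau_S(r)=\min\{\tau\ge0:\ \text{some }\theta\text{ has }r_k\le\tau a_k(\theta)\text{ for all }k\in S\}.$$

Put $\tau_\circ=\tau_S(1,\dots,1)$ and

$$\Psi(r)=\bar a\,\mathbb E\,\tau_S(r),\qquad \kappa=\bar a\,\mathbb E\,\tau_\circ .$$

The *channel constant* $\kappa$ depends only on $Q$, $N$ and $P$. By monotonicity and homogeneity,

$$\kappa\min_kr_k\le\Psi(r)\le\kappa\max_kr_k.\tag{2}$$

To see that these quantities are finite, let $Z_B$ be the average of $B$ independent copies of $|z|^{-2}$, where $z\sim\mathcal{CN}(0,1)$. For $y\ge1$ we have $\mathbb E\min\{|z|^{-2},y\}\le1+\log y$. Truncating at $Bt$ and using Markov's inequality gives $\Pr(Z_B>t)\le(1+\log Bt)/t$ for $t\ge1$. Hence

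$$\Pr\big(Z_B>x(1+\log B)\big)\le\frac{2+\log x}{x},\qquad x\ge1.\tag{3}$$

Using one fixed $\theta$, we obtain

$$\mathbb E\,\tau_\circ^{3/2}\le Q\,\mathbb EZ_N^{3/4}\le CQ\log^{3/4}(1+N).\tag{4}$$

## III. Convergence Analysis of Weight-Selection Based FL Framework

A trajectory *starves* the nodes outside $S$ if both of the following hold:

- It converges to a point where $g_k=0$ for $k\in S$ and $g_k\ne0$ for $k\notin S$.
- $\sum_lq_k^{[l]}<\infty$ for every $k\notin S$.

When $|S|=Q$, the weights then converge to the indicator of $S$.

### A. Assumptions

Fix a set $S$ of $Q$ nodes and a model $w_\circ$.

**Assumption 1.** *All losses are twice continuously differentiable near $w_\circ$. This point locally minimizes $F_k$ for every $k\in S$, whereas $g_k(w_\circ)\ne0$ for $k\notin S$.*

Write $H_k=\nabla^2F_k(w_\circ)$ and $H=\sum_{k\in S}H_k$.

**Assumption 2.** *$H\ne0$, and the gradients $g_k$, $k\in S$, vanish on a $C^1$ manifold through $w_\circ$ whose tangent space there is $\ker H$.*

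Assumption 2 holds if $H$ is positive definite, and for least squares with $H\neq0$. It also holds for a smooth neural network with squared loss if the residuals of $S$ vanish at $w_\circ$ and have linearly independent gradients.

We call $w_\circ$ a *trap* if there are $C,\rho_0,\alpha_0>0$ with the following property. For all $\rho\le\rho_0$ and $\alpha\le\alpha_0$, with probability at least $1-C\|w^{[1]}-w_\circ\|/\rho$, the trajectory stays within distance $\rho$ of $w_\circ$ and starves the nodes outside $S$.

### B. Starvation Threshold

We first describe the optimal weights when $S$ is nearly fitted.

**Lemma 1.** *Let $R=\max_{k\in S}r_k$ and $\delta=R/\min_{k\notin S}r_k$.*

*(a) The solution of $\mathsf P_1$ satisfies $\tau\le R\tau_\circ$ and $q_kr_k\le R\tau_\circ\hat a_k$.*

*(b) The function $\Psi$ is Lipschitz.*

*(c) Uniformly as $\delta\to0$,*

$$\mathbb E\,q_k=1-O(\delta)\quad(k\in S),\qquad r_k\,\mathbb E\,q_k=\Psi\big((r_i)_{i\in S}\big)+o(R)\quad(k\notin S).$$

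*For node selection, (a) holds, and (c) holds with $\Psi$ replaced by zero.*

*Proof:* See Appendix A. ∎

Thus an outside node pulls with a force proportional to the gradients of $S$, however badly it is fitted itself. Let $\Pi$ be the orthogonal projection onto the range $\mathcal R$ of $H$, and put

$$b=\Pi\sum_{k\notin S}\frac{g_k(w_\circ)}{\|g_k(w_\circ)\|},\qquad\|u\|_S=\max_{k\in S}\|H_ku\|.$$

Note that $\|\cdot\|_S$ is a norm on $\mathcal R$. For the linear system $\dot u=-Hu-x(t)b$ with $u(0)=0$ and scalar input $x$, define

$$\nu=\sup_{x\ne0}\left(\frac{\int_0^\infty\|u\|_S^2\,dt}{\int_0^\infty x^2\,dt}\right)^{1/2},\qquad\underline\nu=\min_{k\in S}\|H_kH^+b\|.$$

These constants depend only on the losses. A long constant input shows that $\underline\nu\le\nu$. The vectors $H_kH^+b$ resemble those in the irrepresentable condition of sparse regression [10].

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\sigma\ge0$ be arbitrary. Under weight selection, $w_\circ$ is a trap if $\kappa\nu<1$, and is not a trap if $\kappa\underline\nu>1$. Under node selection, it is always a trap.*

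*Proof:* See Appendix B. ∎

In an eigenbasis of $H$, Young's convolution inequality gives

$$\lambda_i^2\int u_i^2\,dt\le b_i^2\int x^2\,dt,\qquad\text{hence}\qquad\nu\le\|b\|\max_{k\in S}\|H_kH^+\|.\tag{5}$$

If the nodes in $S$ have equal Hessians, it follows that $\nu=\underline\nu=\|b\|/Q$. The threshold is then exactly $\kappa\|b\|=Q$.

The threshold is also sharp in the following model, where all nodes are statistically identical and one parameter vector fits them all.

**Proposition 1.** *Let $F_k(w)=\frac12\|\Pi_k(w-w^\star)\|^2$, where $w^\star\ne0$ and $\Pi_k$ projects onto the span of node $k$'s $D$ samples. Let all samples be independent standard Gaussian vectors. Let $w_\circ=\Pi w^\star$, the minimum-norm model that fits $S$. If $D\to\infty$ and $d/D\to\chi>Q$, with $K$ and $Q$ fixed, then both $\nu$ and $\underline\nu$ converge in probability to*

$$\Big(1-\frac1\chi\Big)\sqrt{\frac{K-Q}{\chi-Q}}.\tag{6}$$

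*Proof:* See Appendix C. ∎

### C. Extension to Arbitrary Initial Models

Now let $F_k(w)=\frac12\|X_kw-y_k\|^2$, where the rows of $X_k\in\mathbb R^{D\times d}$ are the samples. Then $H_k=X_k^TX_k$.

**Assumption 3.** *The samples of any $Q$ nodes are linearly independent, and their span does not contain all samples of any other node.*

This holds for almost all data if $d>QD$. Let $\nu^\star$ be the supremum of $\nu$ over all $S$ of size $Q$ and all $b=\Pi\sum_{k\notin S}v_k$, where $v_k$ is a unit vector in the range of $H_k$. By (5), $\nu^\star$ is finite.

**Theorem 2.** *Let Assumption 3 hold, $\sigma>0$ and $\kappa\nu^\star<1$. There are $\alpha_0,C>0$ such that the following hold for every $\alpha\le\alpha_0$ and every initial model at which all $r_k>0$.*

*(a) Almost surely, the trajectory starves the nodes outside some set of exactly $Q$ nodes.*

*(b) Let $r_{(1)}\le\dots\le r_{(K)}$ be the initial gradient norms. With probability at least $1-Cr_{(Q)}/r_{(Q+1)}$, that set consists of the $Q$ nodes with the smallest initial gradients, and every other node keeps at least half of its initial gradient norm forever.*

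*Proof:* See Appendix D. ∎

Part (a) applies even when a model with zero loss on all $K$ nodes exists. Its proof gives no useful bound on when starvation begins. Part (b) covers the case in which it begins immediately.

## IV. Effect of the IRS and the Bandwidth

It remains to evaluate $\kappa$. This is of separate interest, because $\tau_\circ^2$ is proportional to the globally optimal MSE for $Q$ fully participating nodes with equal gradient norms.

**Theorem 3.** *Without an IRS, $\kappa\ge1$, and $\kappa=\frac\pi2\sqrt Q$ when $N=1$. For all $N\ge1$ and $P\ge Q\ge1$,*

$$(\mathbb E\,\tau_\circ)^2\asymp\log\Big(1+\frac{QN}P\Big),\qquad\kappa^2\asymp\frac{\log(1+QN/P)}{\log(1+N)}.$$

*Proof:* See Appendix E. ∎

At a fixed mean channel power, the order of the optimal MSE therefore depends only logarithmically on $P$ until there is about one element per link. Beyond that point it decreases as $1/P$. Theorems 2 and 3 give the following.

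**Corollary 1.** *There is an absolute constant $C_0$ such that the conclusions of Theorem 2 hold for every data set satisfying Assumption 3, every $\sigma>0$ and every $P\ge C_0QN\max\{1,(\nu^\star)^2\}$.*

The reason is that near a trap the IRS is tuned to $S$ alone, so the outside nodes see it as a random scatterer. Node selection behaves like the case $\kappa=0$, and a large IRS moves weight selection toward that case.

The feedback can be removed at the cost of a larger MSE. Suppose the server solves $\mathsf P_1$ with every $r_k$ replaced by $\max_ir_i$, and breaks ties symmetrically. The power constraints still hold, and $\mathbb E\,q_k=Q/K$ by symmetry. Hence (1) becomes an unbiased gradient step for the average loss.

## V. Numerical Examples

Table II evaluates the thresholds for $K=20$ and $Q=16$, values used in [1]. The entries come from the formulas above and are not simulations. In the last column, the sixteen nodes of $S$ share a positive definite Hessian and the other four share a loss, so $\|b\|=4$.

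**Table II. When $w_\circ$ is a trap.**

| System | Gaussian data, from (6) | Sixteen nodes against four |
|---|---|---|
| $N=1$, no IRS ($\kappa=2\pi$) | $d/D>172.1$ | Not a trap |
| Reference value $\kappa=1$ | $d/D>19.6$ | Trap |
| $P\to\infty$ | $d/D>16$ | Trap |
| Node selection | $d/D>16$ | Trap |

On a narrowband channel without an IRS, weight selection tolerates about ten times as many parameters as node selection before $w_\circ$ becomes a trap. This advantage vanishes as the IRS grows.

## VI. Conclusions

Positive weights in each round do not keep an edge node in training. We have given a threshold beyond which MSE-optimal weight selection starves nodes, and shown that a sufficiently large IRS crosses it.

The analysis assumes full local gradients, exact solutions of $\mathsf P_1$, and $Q$ nodes with a common minimizer. The converse in Theorem 1 establishes local instability and does not imply convergence to the global minimizer. For general losses, the range $\kappa\underline\nu\le1\le\kappa\nu$ remains open.

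## Appendix A: Proof of Lemma 1

The indicator of $S$ is a feasible weight vector, which proves (a).

*Uniqueness of the IRS configuration.* Fix $r\ne0$, and let $M$ be the matrix with rows $(\xi_{k,j,i})_i$ for $k\in S$ and $j\le N$. Consider

$$\Phi(M)=1/\tau_S(r)=\max_\theta\min_{k:\,r_k>0}a_k(\theta)/r_k.$$

This function is Lipschitz, since $0\le\partial a_k/\partial|h_{k,j}|\le\sqrt N$. It is almost surely positive and, by Rademacher's theorem, almost surely differentiable at $M$.

If $\theta$ is optimal and $E\theta=0$, then $\Phi(M+tE)\ge\Phi(M)$ for all real $t$. So the derivative along $E$ vanishes. Two distinct optimizers $\theta,\theta'$ are linearly independent, because both have first entry one. Every matrix is then a sum $E+E'$ with $E\theta=E'\theta'=0$, and the whole derivative vanishes. This is impossible, since homogeneity makes the derivative along $M$ equal to $\Phi(M)>0$. Hence the optimizer $\theta(r)$ is almost surely unique.

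*Part (b).* Obtain $r'$ from $r$ by setting entry $k$ to zero. Put $\theta'=\theta(r')$, or any fixed configuration if $r'=0$. Then $a_k(\theta(r))\ge a_k(\theta')$, since otherwise $\theta'$ would be a second optimizer for $r$. As $\theta'$ is independent of node $k$'s channel, $\mathbb E[1/a_k(\theta(r))]\le\mathbb EZ_N^{1/2}$. For any $\tilde r$,

$$\tau_S(\tilde r)\le\tau_S(r)+\sum_{k\in S}\frac{|\tilde r_k-r_k|}{a_k(\theta(r))}.\tag{7}$$

Taking expectations proves (b). The case $r=0$ follows from (2).

*Part (c).* By (a),

$$\sum_{k\in S}(1-q_k)=\sum_{k\notin S}q_k\le\delta\tau_\circ\sum_{k\notin S}\hat a_k.\tag{8}$$

This proves the first estimate. Under weight selection we also have

$$q_kr_k=\min\{r_k,\tau a_k(\theta)\}.\tag{9}$$

Indeed, if (9) failed, then $\tau>0$ and the largest admissible weights would sum to more than $Q$, so $\tau$ could be reduced.

By homogeneity and compactness, it suffices to consider a sequence with $R=1$, $\delta\to0$ and $(r_k)_{k\in S}\to r^\infty$. For almost every channel, (7) gives $\limsup\tau\le\tau_S(r^\infty)$. By (8), every limit point of $(\tau,\theta)$ satisfies $r_k^\infty\le\tau a_k(\theta)$ on $S$. Uniqueness therefore gives $(\tau,\theta)\to(\tau_S(r^\infty),\theta(r^\infty))$.

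For $k\notin S$, (9) now gives $q_kr_k\to\tau_S(r^\infty)\,a_k(\theta(r^\infty))$, with the integrable bound $\tau_\circ\hat a_k$. By independence, the limit has mean $\Psi(r^\infty)$. Together with (b), this proves (c). Under node selection, (8) forces $q_k=0$ eventually, so the limit is zero. ∎

## Appendix B: Proof of Theorem 1

Put $u(w)=H^+\sum_{k\in S}g_k(w)$. We work on closed balls on which the losses are $C^2$ and

$$\begin{gathered}\|g_k-H_ku\|\le\epsilon\|u\|\ \ (k\in S),\qquad\|\nabla u-\Pi\|\le\epsilon,\\ \Big\|\Pi\sum_{k\notin S}g_k/r_k-b\Big\|\le\epsilon,\qquad\|u\|<\epsilon r_k\ \ (k\notin S).\end{gathered}\tag{10}$$

For any $\epsilon>0$, these conditions hold near $w_\circ$. The last three follow from continuity. For the first, let $e$ be the displacement of $w$ from a nearest point of the manifold. It is normal to the manifold, so $e=\Pi e+o(\|e\|)$ as $w\to w_\circ$. Also $g_k=H_ke+o(\|e\|)$ for $k\in S$, and hence $u=e+o(\|e\|)$.

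Define $\psi(u)=\Psi((\|H_ku\|)_{k\in S})$ and $f(u)=-Hu-\psi(u)b$. Let $\Delta$ be the step in (1). Given a current model in the ball, Lemma 1 and (4) yield

$$\|\mathbb E\,\Pi\Delta-\alpha f(u)\|\le\alpha\,\omega(\epsilon)\|u\|,\qquad\mathbb E\|\Delta\|^{3/2}\le C(\alpha\|u\|)^{3/2},\tag{11}$$

where $\omega(\epsilon)\to0$ as $\epsilon\to0$. If the next model is also in the ball, then

$$\|u(w+\Delta)-u(w)-\Pi\Delta\|\le\epsilon\|\Delta\|.\tag{12}$$

**Lemma 2.** *Let $\kappa\nu<1$. There are $\epsilon,\alpha_0,C>0$, depending only on $(H_k)_{k\in S}$, $b$, $K$, $N$, $P$ and $\sigma$, with the following property. Suppose $\alpha\le\alpha_0$ and (10) holds on the ball of radius $\rho$ centered at $w^{[1]}$. Then, with probability at least $1-C\|u(w^{[1]})\|/\rho$, the trajectory stays in this ball and starves the nodes outside $S$.*

*Proof:* We combine a small-gain argument [11] with a converse Lyapunov construction of the kind used in [12].

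Let $\mathcal A$ be the compact set of operators $-H-bz^T$ on $\mathcal R$, where $z\in\mathcal R$ satisfies $|z^Tv|\le\kappa\|v\|_S$ for all $v\in\mathcal R$. By (2) and the Hahn–Banach theorem, for each $u$ there is $A\in\mathcal A$ with $f(u)=Au$.

Consider $\dot u=A(t)u$, where $A(t)$ is piecewise constant and within distance $\gamma$ of $\mathcal A$. By superposition and the definition of $\nu$, the quantity $J=(\int_0^t\|u\|_S^2)^{1/2}$ satisfies

$$J\le C\|u(0)\|+(\kappa\nu+C\gamma)J.$$

Fix $\gamma>0$ with $\kappa\nu+C\gamma<1$. Then $\|u(t)\|^2\le\|u(0)\|^2+CJ^2\le C\|u(0)\|^2$. The supremum of $\|u(t)\|$ over all $t\ge0$ and all such solutions starting from $v$ is therefore a norm $V_0(v)$. It is nonincreasing along these solutions.

Let $V(v)=\int V_0(Tv)\varphi(T)\,dT$, where $\varphi$ is a smooth probability density on operators near $I$. Choose its support so small that $T(A+\frac\gamma2I)T^{-1}$ is within $\gamma$ of $\mathcal A$ for all $A\in\mathcal A$. A change of variables shows that $V(Ev)$ is smooth in the invertible operator $E$. Thus $V$ is a norm that is smooth away from zero. It is nonincreasing under the flow of $A+\frac\gamma2I$, so

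$$\nabla V(u)^Tf(u)\le-\tfrac\gamma2V(u).$$

Moreover,

$$V(u+v)\le V(u)+\nabla V(u)^Tv+C\|v\|^{3/2}\|u\|^{-1/2}.$$

This follows from Taylor's theorem when $\|v\|\le\|u\|/2$, and from Lipschitz continuity otherwise.

Combining these bounds with (11) and (12) gives, for small $\epsilon$ and $\alpha$,

$$\mathbb E\big[V(u(w+\Delta));\ w+\Delta\text{ is in the ball}\big]\le(1-\alpha\gamma/4)V(u(w)).$$

This also holds if $u=0$, since then $\Delta=0$. Let $\mathcal E_l$ be the event that the first $l$ models lie in the ball. Iteration gives

$$\mathbb E\big[\|u^{[l]}\|;\mathcal E_l\big]\le C(1-\alpha\gamma/4)^{l-1}\|u^{[1]}\|.\tag{13}$$

By (11), the expected path length, up to and including any exit step, is at most $C\|u^{[1]}\|$. Markov's inequality bounds the exit probability as claimed.

If there is no exit, the path almost surely has finite length and $u^{[l]}\to0$. The outside gradient norms are bounded below on the ball. By Lemma 1(a) and (13), the outside weights are almost surely summable. ∎

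*Sufficiency.* If $\|w^{[1]}-w_\circ\|\le\rho/2$, apply Lemma 2 with radius $\rho/2$ and use $\|u(w)\|\le2\|w-w_\circ\|$. Otherwise the required bound is vacuous for $C\ge2$. For node selection, the same proof applies with $\psi=0$ and $\mathcal A=\{-H\}$.

*Converse.* By (2), $\psi(-H^+b)\ge\kappa\underline\nu>1$. Also $\psi(-(H+\lambda I)^{-1}b)\to0$ as $\lambda\to\infty$. Choose $\lambda>0$ such that $z=-(H+\lambda I)^{-1}b$ has $\psi(z)=1$. Then $f(z)=\lambda z$.

Suppose $w_\circ$ is a trap with constant $C_1$. Start at $w_\circ+sz$ and put $\rho=2C_1s\|z\|$. For small $s$ and $\alpha$, the trajectory stays within $\rho$ of $w_\circ$ with probability at least $1/2$.

Fix $t>0$ with $e^{\lambda t}>5C_1$, put $L=\lfloor t/\alpha\rfloor$, and let $s,\alpha\to0$. Before exit, (11) and (12) give

$$u^{[l+1]}=u^{[l]}+\alpha f(u^{[l]})+\zeta^{[l]}+e^{[l]}.$$

Here the $\zeta^{[l]}$ are martingale differences and $\mathbb E\|e^{[l]}\|=o(\alpha s)$, both sequences being stopped at exit. Burkholder's inequality gives

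$$\mathbb E\max_{m\le L}\Big\|\sum_{l\le m}\zeta^{[l]}\Big\|^{3/2}\le CL(\alpha s)^{3/2}=o(s^{3/2}).$$

The sequence $s(1+\alpha\lambda)^{l-1}z$ solves the recursion without errors, $u^{[1]}=sz+o(s)$, and $f$ is Lipschitz. By Gronwall's inequality, on the event of no exit, $u^{[L+1]}=se^{\lambda t}z+o(s)$ in probability. That event also requires $\|u^{[L+1]}\|\le2\rho=4C_1s\|z\|$. Its probability therefore tends to zero, a contradiction. ∎

## Appendix C: Proof of Proposition 1

All limits are in probability. Let $X$ stack the Gaussian sample matrices $X_k$, $k\in S$. Its extreme singular values are $\sqrt d\pm\sqrt{QD}+o(\sqrt d)$ [13]. Since $H=\sum_{k\in S}\Pi_k\succeq X^TX/\|X\|^2$, the nonzero eigenvalues of $H$ lie in a fixed interval $[c,Q]$ with probability tending to one. We work on this event.

Condition on $X$. Let $e$ be the unit vector along $w_\circ-w^\star$, which is orthogonal to $\mathcal R$. For $k\notin S$, the component of $g_k/r_k$ along $e$ is $\|\Pi_ke\|\to\chi^{-1/2}$. The remaining components are independent and rotationally invariant in $e^\perp$. Hence $b=\varrho\,\Pi z$, where $z$ is uniform on the unit sphere of $e^\perp$ and

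$$\varrho^2\to(K-Q)(1-1/\chi).$$

For any matrix $A$ of bounded norm determined by $X$, it follows that

$$b^TAb=\varrho^2\operatorname{tr}(\Pi A\Pi)/d+o(1).\tag{14}$$

For $k\in S$, let $G_k(s,s')=b^Te^{-Hs}\Pi_ke^{-Hs'}b$, and let $\bar G$ be the average of these kernels. Replacing one sample changes its projection by at most $2$ in trace norm. It therefore changes $\operatorname{tr}(\Pi_ke^{-Ht})$ by at most $2+2t$. By McDiarmid's inequality, these traces are within $o(d)$ of their means, which are equal by symmetry.

Thus (14) gives $G_k-\bar G\to0$ pointwise. Since $|G_k|\le K^2e^{-c(s+s')}$, dominated convergence yields

$$\varepsilon:=\int_0^\infty\!\!\int_0^\infty\max_k|G_k-\bar G|\,ds\,ds'\to0.$$

For an input $x$, extended by zero to negative times,

$$\|\Pi_ku(t)\|^2=\iint G_k(s,s')\,x(t-s)\,x(t-s')\,ds\,ds'.$$

The Cauchy–Schwarz inequality and (5) give

$$\int\|u\|_S^2\le\frac1Q\int u^THu+\varepsilon\int x^2\le\Big(\frac{b^TH^+b}Q+\varepsilon\Big)\int x^2.$$

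On the other hand, $\underline\nu^2=\min_k\iint G_k\ge b^TH^+b/Q-\varepsilon$. By (14), both $\nu^2$ and $\underline\nu^2$ equal $\varrho^2\operatorname{tr}(H^+)/(Qd)+o(1)$.

Let $\Pi_{-k}$ project onto the span of the samples of $S\setminus\{k\}$. Put $W_k=X_k(I-\Pi_{-k})X_k^T$ and $W_k'=X_k\Pi_{-k}X_k^T$. These are independent Wishart matrices with $d-(Q-1)D$ and $(Q-1)D$ degrees of freedom. The $k$-th diagonal block of $(XX^T)^{-1}$ is $W_k^{-1}$, so

$$\operatorname{tr}H^+=\operatorname{tr}\big[\operatorname{diag}(X_kX_k^T)(XX^T)^{-1}\big]=\sum_{k\in S}\big(D+\operatorname{tr}(W_k'W_k^{-1})\big).$$

The Marchenko–Pastur law and the convergence of the smallest eigenvalue [13] give $\operatorname{tr}W_k^{-1}\to1/(\chi-Q)$. Conditioning on $W_k$, we obtain

$$\frac{\operatorname{tr}H^+}{Qd}\to\frac1\chi\Big(1+\frac{Q-1}{\chi-Q}\Big)=\frac{1-1/\chi}{\chi-Q}.$$

Multiplying by the limit of $\varrho^2$ proves (6). ∎

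## Appendix D: Proof of Theorem 2

*Part (b).* Each set $S$ of $Q$ nodes has an exact fit $w_S$, and $u(w)=\Pi(w-w_S)$. The first two conditions in (10) therefore hold everywhere with zero error.

For each $S$, the possible vectors $b$ form a compact set. Cover it by finitely many balls with centers $b_i$ in the set and radii $\epsilon_i/2$, where $\epsilon_i$ comes from Lemma 2. This makes all constants below uniform.

Let $S$ consist of the $Q$ nodes with the smallest gradients, and take $\rho=c_1r_{(Q+1)}$. For small $c_1$, throughout the ball of radius $\rho$, each outside gradient norm changes by at most half and $\Pi\sum_{k\notin S}g_k/r_k$ changes by at most $\min_i\epsilon_i/2$. Also $\|u\|\le Cr_{(Q)}+\rho$ there.

Hence (10) holds for some $b_i$ if $c_1$ and $r_{(Q)}/r_{(Q+1)}$ are small enough, and Lemma 2 gives (b). Enlarging $C$ covers the remaining ratios. In particular, there is $c_2\in(0,1)$ such that starvation has probability at least $1/2$ whenever $r_{(Q)}\le c_2r_{(Q+1)}$.

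*Part (a).* Consider any model with all $r_k>0$, and define $S$ as above. Choose $a_0$ so that $\max_k\hat a_k\le a_0$ with probability at least $1/2$. Condition on such a channel.

The $Q-1$ smallest gradients carry total weight at most $Q-1$. Some node with $r_k\ge r_{(Q)}$ therefore has $q_k\ge1/K$, which gives $\tau\ge r_{(Q)}/(Ka_0)$. Also $\|\sum_kq_kg_k\|\le Ka_0\tau$. Thus the next value of $u$ is $v-\alpha\tau\Pi n$ for a vector $v$ with $\|v\|\le C\tau$. For each $\epsilon'>0$, it has norm at most $\epsilon'\alpha\tau$ with probability at least some $p_0(\epsilon',\alpha)>0$, independent of the model.

The Gaussian vector $(I-\Pi)n$ is independent of $\Pi n$. By Assumption 3, $H_k(I-\Pi)\ne0$ for $k\notin S$. Gaussian anti-concentration therefore gives a fixed $c_3>0$ such that, given $\Pi n$, all outside gradients at the next model have norm at least $c_3\alpha\tau$ with probability at least $1/2$.

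For small $\epsilon'$, the next model thus satisfies $r_{(Q)}\le c_2r_{(Q+1)}$ with probability at least $p_0/4$. All gradients remain nonzero at finite times almost surely, because $\tau>0$ and the noise has a density. So the conditional probability of starvation, given the first $l$ rounds, is at least $p_0/8$ for every $l$. By Lévy's zero–one law, starvation has probability one. ∎

## Appendix E: Proof of Theorem 3

For $P=0$, we have $\kappa\ge\mathbb E[a_k]\,\mathbb E[1/a_k]\ge1$. If also $N=1$, then $\bar a=\sqrt\pi/2$ and $\tau_\circ^{-2}$ is exponential with rate $Q$. Hence $\mathbb E\,\tau_\circ=\sqrt{\pi Q}$.

Now let $P\ge Q$. All constants below are absolute. Put $p=P+1$, $n=QN$ and $\Lambda=\log(1+n/p)$, so that $\Lambda\asymp\log(1+QN/P)$ and $\log(1+N)\le p\Lambda$. The $n\times p$ channel matrix $M$ of Appendix A satisfies $\mathbb E\|M\|^2\le C(n+p)$ [14]. A common phase is irrelevant, so we may free $\theta_0$. The channels are the entries of $Mx$, where $x=\theta/\sqrt p$.

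*1) Lower bound.* We have

$$\tau_\circ^2\ge\min_{\|x\|=1}\frac1n\sum_i|(Mx)_i|^{-2}\ge\frac n{\|M\|^2}.$$

By Jensen's inequality, this suffices when $n/p$ is bounded.

For large $n/p$, put $\epsilon=(p/n)^{1/8}$ and $\phi(z)=1/(|z|^2+\epsilon^2)$. This function is bounded by $\epsilon^{-2}$, is $\epsilon^{-3}$-Lipschitz, and has Gaussian mean at least $\frac2e\log(1/\epsilon)$. For a fixed unit $x$, Hoeffding's inequality gives

$$\Pr\Big(\frac1n\sum_i\phi((Mx)_i)<\frac2e\log\frac1\epsilon-1\Big)\le e^{-2n\epsilon^4}=e^{-2p\epsilon^{-4}}.\tag{15}$$

Take a union bound over an $\epsilon^3$-net of the sphere with at most $(3/\epsilon^3)^{2p}$ points. Passing from the net to the sphere changes the average by at most $\|M\|/\sqrt n$. Thus $\tau_\circ^2\ge c\Lambda$ with probability at least $1/2$.

*2) Upper bound for $n\le p$.* If $p<8$, then (4) gives the upper bound for every $n$. Assume from now on that $p\ge8$. We adapt the sign-maximization argument of Bang and Nazarov [15], [16].

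Choose a vector $s$ with unit-modulus entries that maximizes $\Sigma=\|s^TM\|_1$. Put $v=s^TM$, choose $\theta$ with $\theta_tv_t=|v_t|$ for all $t$, and let $y=M\theta$. Since $\Sigma=\max_{\theta'}\|M\theta'\|_1$, we have $s_iy_i=|y_i|$. Each row $M_i$ satisfies $\|M_i\|_1\le\Sigma\le\sqrt{np}\,\|M\|$.

Rotating $s_i$ by $\pm\pi/2$ cannot increase $\|s^TM\|_1$. Apply $|z|\ge\operatorname{Re}z+(\operatorname{Im}z)^2/(2|z|)$ to

$$z=\theta_t\big(v_t+(\pm\sqrt{-1}-1)s_iM_{it}\big).$$

Summing over $t$ and both signs, and then using the Cauchy–Schwarz inequality, gives

$$2|y_i|\ge\sum_t\frac{|M_{it}|^2}{|v_t|+\sqrt2|M_{it}|}\ge\frac{\|M_i\|_1^2}{3\Sigma}.$$

Hence $\tau_\circ\le6p\sqrt n\,\|M\|/\min_i\|M_i\|_1^2$.

The density of $|M_{it}|$ is at most one, so

$$\Pr\big(\min_i\|M_i\|_1\le\varepsilon p\big)\le n(\varepsilon p)^p/p!\le(2e\varepsilon)^p.$$

Therefore $\mathbb E(\min_i\|M_i\|_1)^{-4}\le Cp^{-4}$. The Cauchy–Schwarz inequality gives $\mathbb E\,\tau_\circ\le C\sqrt{n/p}\le C\sqrt\Lambda$.

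*3) Upper bound for $n>p$.* We add constraints one at a time and track the surviving volume, as is done for the perceptron [17].

Let $\mu$ be the uniform probability measure on the torus of vectors $\theta/\sqrt p$. Comparing volumes in the phase coordinates shows that a ball of radius $\delta$ has measure at most $(C\delta)^p$. The torus points within $\delta$ of a complex subspace of dimension at most $p/8$ are covered by $(3/\delta)^{p/4}$ balls of radius $2\delta$. Fix an absolute $\delta<1$ so small that every such set has measure at most $e^{-2p}$.

Split each node's links into blocks of size at most $B=\lceil n/p\rceil$, using at most $n/B+Q\le2p$ blocks in total. A block *rejects* $x$ if its average of $|(Mx)_i|^{-2}$ exceeds $C_2\Lambda$.

Suppose $x$ is at distance at least $\delta$ from the span of some other points. Given the images of those points, the entries of $Mx$ are independent complex Gaussians of variance at least $\delta^2$. Nonzero means only increase their moduli stochastically. By (3), we can fix $C_2$ so that a block rejects $x$ with conditional probability at most $1/16$.

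Let $\mathcal T_i$ be the set that survives the first $i$ blocks. If $\mu(\mathcal T_{i-1})\ge e^{-p}$, let $Y_i$ be the fraction of $\mathcal T_{i-1}$ that block $i$ rejects. Otherwise put $Y_i=0$.

In the first case, draw $\ell=\lfloor p/8\rfloor$ independent uniform points from $\mathcal T_{i-1}$. Each lies within $\delta$ of the span of its predecessors with probability at most $e^{-p}$. So, given the earlier blocks,

$$\mathbb EY_i\le1/16,\qquad\mathbb EY_i^\ell\le16^{-\ell}+\ell e^{-p}.$$

The second bound gives $\Pr(\max_iY_i>1/2)\le Ce^{-cp}$. The first gives $\mathbb Ee^{\sum_iY_i}\le e^{p/4}$, and hence $\Pr(\sum_iY_i>p/2)\le e^{-p/4}$.

Outside these two events, induction gives

$$\mu(\mathcal T_i)\ge\exp\Big(-2\sum_{j\le i}Y_j\Big)\ge e^{-p}$$

for every $i$. Some configuration then survives all blocks, so $\tau_\circ^2\le C_2\Lambda$. By (4) and Hölder's inequality, the exceptional events contribute at most $Cp^{2/3}\sqrt{p\Lambda}\,e^{-cp}\le C\sqrt\Lambda$ to $\mathbb E\,\tau_\circ$. This proves $(\mathbb E\,\tau_\circ)^2\asymp\Lambda$.

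*4) The mean amplitude.* By Jensen's inequality and (3),

$$\bar a=\mathbb EZ_N^{-1/2}\ge(\mathbb EZ_N^{3/4})^{-2/3}\ge c/\sqrt{\log(1+N)}.$$

Conversely, the argument for (15), with $N$ terms and $\epsilon=N^{-1/8}$, gives $\Pr(Z_N<\frac1{4e}\log N-1)\le e^{-2\sqrt N}$. Also $\mathbb EZ_N^{-1}\le1$, since a harmonic mean is at most the arithmetic mean. The Cauchy–Schwarz inequality now gives $\bar a\le C/\sqrt{\log(1+N)}$. The formula for $\kappa^2$ follows. ∎
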